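\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Rank}{Rank}

\begin{document}
\title{Order versus Accuracy of Eigenvalue Duals with Few Parameters for the Trust Region Subproblem with an Additional Linear Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extended trust region subproblem (eTRS) minimizes a quadratic function of $n$ variables over a ball cut by a half-space. Salahi and Taati wrote its Lagrangian dual, which can have a large gap, as a two-parameter linear eigenvalue problem of order $n+1$. We study how far larger matrices can reduce this gap. For normalized data, we construct a two-parameter dual of order $O(n/\sqrt\eps)$ with error at most $\eps$. This is nearly optimal: on the half ball, for any fixed number of parameters, small $\eps$ and $n\ge\eps^{-7}$, every linear eigenvalue dual with error $\eps$ has order at least $n/\sqrt\eps$, up to a power of $\log(1/\eps)$. With only one parameter, a sufficiently small constant error already requires order $\Omega(n^2)$. The lower bounds cover all symmetric matrices that are jointly affine in the objective and the parameters.
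\end{abstract}

\section{Introduction}
We are concerned with the extended trust region subproblem
\begin{align}
p^*:=\min\quad & q(x):=x^TAx-2a^Tx\notag\\
&\|x\|^2\le\Delta,\tag{eTRS}\\
&b^Tx\le c,\notag
\end{align}
with data $A\in\Sy^n$, $a,b\in\R^n$, $c\in\R$ and $\Delta>0$. A strictly feasible point is assumed to exist, and we scale $x$ so that $\Delta=1$.

Without the linear inequality, this is the trust region subproblem (TRS). Rendl and Wolkowicz \cite{RW} obtained its value by maximizing a smallest eigenvalue over one parameter. Salahi and Taati \cite{ST} added a second parameter for the inequality. For $A$ not positive definite, they expressed the Lagrangian dual of eTRS as
\begin{equation}\label{st}
d^*=\max_{t\in\R,\ \lambda\ge0}\ 2\lmin\begin{bmatrix}t&(-a+\frac\lambda2b)^T\\-a+\frac\lambda2b&A\end{bmatrix}-t-\lambda c .
\end{equation}
This form suits large sparse instances, since it is concave, has two variables, and uses $A$ only through matrix-vector products. However, it is exact only under strong duality, for which see \cite{AZ,BE,HS,ST}. On the \emph{half ball}, given by $b=-e_1$ and $c=0$, the objective $x_1-x_1^2$ has $p^*=0$ and $d^*=-1$.

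The known remedies give up the form of (\ref{st}). The conic reformulation of Sturm and Zhang \cite{SZ}, see also \cite{BA}, is exact but has $n+2$ multipliers. Salahi, Taati and Wolkowicz \cite{STW} solve eTRS by a case analysis with at most three generalized eigenvalue problems, one of which finds a local-nonglobal minimizer of TRS. General hierarchies of eigenvalue relaxations \cite{MML,MC} use matrices indexed by polynomials of growing degree, whose order is superlinear in $n$. We ask what can be achieved within the form of (\ref{st}), understood as follows.

\begin{definition}\label{def}
Fix $n$, $b$ and $c$. A \emph{linear eigenvalue dual} with $k$ parameters and of order $N$ consists of an affine map $\mathcal D:\Sy^n\times\R^n\times\R^k\to\Sy^N$ and a nonempty convex set $T\subseteq\R^k$. It has \emph{error at most} $\eps$ if
\[
\Big|\sup_{t\in T}\lmin(\mathcal D(A,a,t))-p^*\Big|\le\eps
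\]
whenever $\|A\|\le1$, $\|a\|\le1$ and $A$ is not positive definite.
\end{definition}

Affine terms such as $-t-\lambda c$ can be moved to the diagonal, so (\ref{st}) is such a dual with $k=2$ and $N=n+1$. The definition imposes no sparsity, symmetry or bound on the coefficients, and the value need not be a lower bound for $p^*$. We prove three results.
\begin{itemize}
\item[(i)] For every $r\ge1$ there is an explicit two-parameter dual of order $r(n+1)+1$ that is a lower bound for $p^*$ and has error at most $27/r^2$. A product with its matrix costs $r$ products with $A$ (Theorem \ref{upper}).
\item[(ii)] There is an absolute constant $C$ such that, for $\eps\le(2k)^{-C}$ and $n\ge\eps^{-7}$, every $k$-parameter dual for the half ball with error at most $\eps$ has order at least $n\eps^{-1/2}(2k\log(1/\eps))^{-C}$ (Theorem \ref{main}). So in high dimension no fixed number of parameters improves the exponent in (i).
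\item[(iii)] A one-parameter dual for the half ball with error below an absolute constant has order $\Omega(n^2)$ (Theorem \ref{one}). So two is the least number of parameters that gives every fixed accuracy at order linear in $n$.
\end{itemize}

Lower bounds on matrix order are known for exact descriptions of convex sets without auxiliary variables \cite{Ku,LS} and with arbitrarily many \cite{FGPST,GPT,LS}. Bounds that allow arbitrarily many variables cannot give (ii) or (iii), since the exact formulation of \cite{SZ} has order $O(n)$. We know of no earlier trade-off between order, accuracy and number of parameters for eTRS.

\medskip
\noindent{\bf Notation}\\
$\Sy^N$ is the space of real symmetric matrices of order $N$, with the semidefinite order $\succeq$ and $X\bullet Y=\tr(XY)$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are to base $2$.

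\section{A Two-Parameter Eigenvalue Dual of Arbitrary Accuracy}
In this section, we cut the feasible set $F$ into $r$ slabs and give each slab a diagonal block. Subdivision with an error of order $r^{-2}$ is classical, see for example \cite{Va}. What is needed here in addition is that the same two parameters serve all the slabs. We rely on the dual form of the theorem of Sturm and Zhang. Put $\ell(x)=c-b^Tx$.

\begin{theorem}[\cite{SZ}]\label{sz}
If eTRS is strictly feasible, there are $\lambda\ge0$ and an affine function $u$, nonnegative on the unit ball, such that
\[
q(x)-p^*\ge\lambda(1-\|x\|^2)+\ell(x)u(x)\qquad\text{for all }x\in\R^n .
\]
\end{theorem}

If the linear inequality is redundant, the dual of \cite{RW} is exact. So we assume $\|b\|=1$ and $\delta:=1+c\in(0,2)$. Let $x_0=\frac{c-1}2b$, the center of the largest ball in $F$, and put
\[
w(x)=1-x_0^Tx,\qquad \kappa=1-\|x_0\|^2=\delta(1-\delta/4).
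\]
Then $\ell(x_0)=\delta/2$, and on $F$ we have $0\le\ell\le\delta$ and $\delta/2\le w\le\delta(3-\delta)/2$. For $j=1,\dots,r$ define
\begin{gather*}
\sigma=\frac1{r(r+1)},\qquad m_j=2\sigma j^2,\qquad \omega=\frac{\sigma\delta^2(3-\delta)^2}4,\\
\chi_j(x)=\omega+\frac{\kappa m_j}2(1-\|x\|^2)-\frac{(\ell(x)-m_jw(x))^2}{2m_j}.
\end{gather*}

\begin{lemma}\label{slab}
\begin{itemize}
\item[1.] For every $x\in F$ there is a $j$ with $\chi_j(x)\ge0$.
\item[2.] Let $u$ be affine and nonnegative on the unit ball, and let $\mu=u(x_0)/\kappa$. Then $\ell u\ge\mu(\chi_j-\omega)$ on $\R^n$ for every $j$.
\end{itemize}
\end{lemma}
\begin{proof}
1. The intervals $[2\sigma j(j-1),2\sigma j(j+1)]$ cover $[0,2]$, which contains $\ell(x)/w(x)$. So $|\ell/w-m_j|\le2\sigma j$ at $x$ for some $j$, and then $(\ell-m_jw)^2/(2m_j)\le\sigma w^2\le\omega$.

2. We may assume $u\ne0$, and by scaling $u(x_0)=\kappa$. Write $u(x)=u_0-\bar u^Tx$, where $\|\bar u\|\le u_0$ and $u_0>0$. For any $x\in\R^n$, the vector $(z_0,\bar z)=u(x)(1,x_0)-\kappa(1,x)$ satisfies $u_0z_0=\bar u^T\bar z$. Hence $z_0^2\le\|\bar z\|^2$, which expands to
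\[
(u-w)^2\le w^2-\kappa(1-\|x\|^2).
\]
Therefore $\ell u\ge\ell w-\ell^2/(2m_j)-m_j(u-w)^2/2\ge\chi_j-\omega$.
\end{proof}

Let $B_j\in\Sy^{n+1}$ be the matrix with $\chi_j(x)=(1,x^T)B_j(1,x^T)^T$. The new dual is
\begin{equation}\label{new}
d_r^*:=\sup_{t\in\R,\ \mu\ge0}\ 2\lmin\big(\mathrm{Diag}(0,D_1,\dots,D_r)\big)-t,\qquad
D_j=\begin{bmatrix}t&-a^T\\-a&A\end{bmatrix}-\mu B_j .
\end{equation}
Its order is $r(n+1)+1$. The lower right block of $D_j$ is $A$ plus a combination of $I$ and $bb^T$. So a product with $D_j$ costs one product with $A$ and $O(n)$ further operations.

\begin{theorem}\label{upper}
For all $A\in\Sy^n$ and $a\in\R^n$,
\[
0\le p^*-d_r^*\le\frac{9}{2r(r+1)}\big(q(x_0)-p^*\big).
\]
In particular, (\ref{new}) has error at most $27/r^2$.
\end{theorem}
\begin{proof}
Fix $t$ and $\mu\ge0$, and let $y\le0$ be the smallest eigenvalue in (\ref{new}). For $x\in F$, choose $j$ by Item 1 of Lemma \ref{slab}. Then
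\[
q(x)+t\ge q(x)+t-\mu\chi_j(x)\ge y(1+\|x\|^2)\ge2y .
\]
This shows $d_r^*\le p^*$. Next, take $\lambda$ and $u$ from Theorem \ref{sz}, and set $\mu=u(x_0)/\kappa$ and $t=\mu\omega-p^*-2\lambda$. By Item 2 of Lemma \ref{slab},
\[
q+t-\mu\chi_j+\lambda(1+\|x\|^2)\ge q-p^*-\lambda(1-\|x\|^2)-\ell u\ge0\quad\text{on }\R^n .
\]
So $D_j\succeq-\lambda I$ for all $j$, and $d_r^*\ge-2\lambda-t=p^*-\mu\omega$. Theorem \ref{sz} at $x_0$ gives $\mu\kappa\delta/2\le q(x_0)-p^*$, whence
\[
\mu\omega\le\frac{\sigma(3-\delta)^2}{2(1-\delta/4)}\big(q(x_0)-p^*\big)\le\frac{9\sigma}2\big(q(x_0)-p^*\big).
\]
Finally, $q(x_0)-p^*\le6$ when $\|A\|\le1$ and $\|a\|\le1$.
\end{proof}

\section{Structure of Eigenvalue Duals with Few Parameters}\label{structure}
In (\ref{st}) and (\ref{new}), the linear part of the objective occupies only a few rows and columns. In this section, we show that every accurate dual with few parameters and subquadratic order has approximately this shape in suitable coordinates.

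Fix a dual for the half ball with $k\ge1$ parameters, order $N$ and error at most $\eps>0$. Put $\tau=\sqrt\eps$ and assume
\begin{equation}\label{ass}
\eps\le(2k)^{-C_0},\qquad n\ge\eps^{-7},\qquad N\le\eps^6n^2,\tag{A}
\end{equation}
where $C_0$ is a large absolute constant, chosen last. In Sections \ref{structure} and \ref{lower}, both $\alpha\lesssim\beta$ and $\alpha=O(\beta)$ mean $|\alpha|\le(2k)^C\beta$ with an absolute $C$ that does not depend on $C_0$. For instance, $\alpha\lesssim\eps^{3/2}$ implies $\alpha\le\eps/2$. An event holds \emph{typically} if it fails with probability $O(1/n)$. We recall the concentration inequality of L\'evy and of Gromov and Milman.

\begin{theorem}[see \cite{MS}]\label{conc}
Let $\varphi$ be a $1$-Lipschitz function on the unit sphere of $\R^d$, or on $SO(d)$ with the Frobenius distance, where $d\ge3$. Under the uniform distribution, $\Pr(|\varphi-\E\varphi|\ge s)\le2\exp(-c_0ds^2)$ for all $s\ge0$, with an absolute constant $c_0>0$.
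\end{theorem}

Write points as $x=(h,y)\in\R\times\R^{n-1}$, and let $H=\{x:\|x\|=1,\ h\ge0\}$. For $v\in\R^{n-1}$ put $\xi_v(x)=v^Ty$. From now on, quadratics $q=x^TAx-2a^Tx+\gamma$ may have a constant term, and $\|q\|=\max\{\|A\|,\|a\|,|\gamma|\}$. On $H$, both $|q|$ and the Lipschitz constant of $q$ are at most $4\|q\|$. We call $q$ \emph{admissible} if $q\ge0$ on $H$ and $\|q\|\le10$.

For $x\in H$ let $d_x(z)=1-x^Tz$, which equals $\frac12\|z-x\|^2$ on $H$. We measure the size of $q$ near $x$ by
\[
\theta_x(q)=\min\Big\{q(x)+\tau,\ \max_H\,(q-8d_x)\Big\}.
\]
Note that $|\theta_x(q)-\theta_x(q')|\le4\|q-q'\|$, and that
\begin{equation}\label{sq}
\theta_x(f^2)\le2f(x)^2\quad\text{if $f$ is affine and }\|\nabla f\|^2\le2 .
\end{equation}

The first lemma attaches semidefinite matrices to points and to nonnegative functions, as in \cite{GPT}, and then rescales them, in the spirit of \cite{BDP}. To \emph{rescale by} $G\succ0$ means to replace the matrices $\rho_x$ below by $G^{1/2}\rho_xG^{1/2}$, and every other matrix $Z$ by $G^{-1/2}ZG^{-1/2}$. This preserves semidefiniteness and the products $\rho_x\bullet Z$.

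\begin{lemma}\label{normal}
There are a linear map $L$ from quadratics to $\Sy^N$, an affine subspace $\mathcal W\subseteq\Sy^N$ of dimension at most $k$, matrices $\rho_x\succeq0$ for $x\in H$, and a subspace $\mathcal V\subseteq\R^{n-1}$ of dimension $d\ge n/2$ with the following properties.
\begin{itemize}
\item[1.] $\|L(q)\|\lesssim\|q\|$ and $\tr\rho_x\lesssim1$.
\item[2.] For each admissible $q$ there is $W_q\in\mathcal W$ with $\|W_q\|\lesssim1$ such that $Z_q=L(q)+W_q$ satisfies $Z_q\succeq0$ and $\rho_x\bullet Z_q\lesssim\theta_x(q)+\eps$ for all $x\in H$.
\item[3.] If $v\in\mathcal V$ is a unit vector and $q\in\{\xi_v,h\xi_v\}$, then $\rho_x\bullet L(q)=q(x)+O(\tau)$ for all $x\in H$.
\end{itemize}
\end{lemma}
\begin{proof}
Define
\[
D(q,t)=200\,\mathcal D\Big(\frac A{200}-\frac I2,\frac a{200},t\Big)+(\gamma+100+300\eps)I=D_0+L_0(q)+M(t),
\]
where $L_0$ and $M$ are linear. For $\|q\|\le100$, the objective passed to $\mathcal D$ is normalized and concave, so its minimum over the half ball is attained on $H$. Hence $\sup_t\lmin(D(q,t))-\min_Hq$ lies in $[100\eps,500\eps]$. The set of these $q$ is compact, so we may replace $T$ by the convex hull of finitely many of its points and still have
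\begin{equation}\label{val}
\min_Hq\le\max_{t\in T}\lmin(D(q,t))\le\min_Hq+500\eps\qquad(\|q\|\le100).
\end{equation}
For each such $q$ that is nonnegative on $H$, choose $t_q\in T$ with $Z_q:=D(q,t_q)\succeq0$.

Fix $x\in H$. By the minimax theorem there is $\rho_x\succeq0$ of trace one such that
\[
g(q):=\max_{t\in T}\rho_x\bullet D(q,t)=g(0)+\rho_x\bullet L_0(q)
\]
satisfies $g(d_x)\le500\eps$. By (\ref{val}), $g(q)\ge\min_Hq$ for $\|q\|\le100$, and in particular $g(0)\ge0$. Since $g(q)+g(8d_x-q)=8g(d_x)-6g(0)$, we obtain
\begin{equation}\label{g1}
g(q)\le\max_H\,(q-8d_x)+4000\eps\qquad(\|q\|\le10).
\end{equation}
Apply this to $\pm\tau q$, and use $\max_H(\pm\tau q-8d_x)\le\pm\tau q(x)+100\eps$ and $g(0)\ge0$. The result is
\begin{equation}\label{g2}
|\rho_x\bullet L_0(q)-q(x)|\le4100\tau\qquad(\|q\|\le10).
\end{equation}
As $g(0)\le4000\eps$, (\ref{g1}) and (\ref{g2}) give $\rho_x\bullet Z_q\le g(q)\lesssim\theta_x(q)+\eps$ for admissible $q$.

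It remains to bound the norms. Let $\mathcal E$ be the set of positive semidefinite matrices of the form $D(40,t)$ with $t\in T$. It is compact and convex, has dimension at most $k$, and contains a positive definite matrix by (\ref{val}). Let $G$ be its centroid. A $j$-dimensional convex body $\mathcal K$ with centroid $0$ satisfies $-\mathcal K\subseteq j\mathcal K$. So for $E\in\mathcal E$ we have $G-(E-G)/k\in\mathcal E$, and thus $E\preceq(k+1)G$. In particular $G\succ0$. For admissible $q$ we have $Z_q+Z_{80-q}\in2\mathcal E$, so $Z_q\preceq2(k+1)G$. Also $\rho_x\bullet G\le g(40)\lesssim1$. After rescaling by $G$, we therefore have $\|Z_q\|\lesssim1$ and $\tr\rho_x\lesssim1$.

Let $\mathcal M$ be the range of $M$. By Auerbach's lemma there is a linear projection $\pi:\Sy^N\to\mathcal M$ with $\|\pi Z\|\le k\|Z\|$. Put
\[
L=L_0-\pi L_0,\qquad \mathcal W=D_0+\mathcal M,\qquad W_q=Z_q-L(q).
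\]
For $\|q\|\le1$ we have $L(q)=(\mathrm{id}-\pi)(Z_{q+4}-Z_4)$, and Items 1 and 2 follow. Finally, let $\mathcal V=\{v:\pi L_0(\xi_v)=\pi L_0(h\xi_v)=0\}$. Its dimension is at least $n-1-2k\ge n/2$, and Item 3 follows from (\ref{g2}).
\end{proof}

We put $\|Z\|_x=\|Z\rho_x^{1/2}\|_F$, so that $\|Z\|_x\lesssim\|Z\|$. Let $U$ be a uniformly random rotation of $\mathcal V$, extended by the identity to $\R^n$, and put $q_U(z)=q(U^{-1}z)$. The next lemma says that few parameters cannot follow the rotation: one choice of them works for almost all $U$.

\begin{lemma}\label{freeze}
For each admissible $q$ there is $W\in\mathcal W$, independent of $U$ and with $\|W\|\lesssim1$, such that typically $Z=L(q_U)+W+\eps I$ satisfies
\[
Z\succeq0,\qquad \|Z\|_x^2\lesssim\rho_x\bullet Z\lesssim\theta_x(q_U)+\eps\quad\text{for all }x\in H .
\]
\end{lemma}
\begin{proof}
The matrices $W_{q_U}$ are covered by $O(1/\eps)^k$ balls of radius $\eps/2$ with centers in $\mathcal W$. So for some center $W$, the closure of $\Omega=\{U:\|W_{q_U}-W\|\le\eps/2\}$ has measure at least $O(1/\eps)^{-k}$. The distance $\varphi$ to $\Omega$ vanishes on this closure. Theorem \ref{conc} gives first $\E\varphi\lesssim\sqrt{(\log n)/n}$, and then typically $\varphi\lesssim\sqrt{(\log n)/n}\lesssim\eps^{3/2}$.

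In that case there is $U'\in\Omega$ with $\|q_U-q_{U'}\|\le\eps$ and $\|L(q_U-q_{U'})\|\le\eps/2$. Hence $Z_{q_{U'}}\preceq Z\preceq Z_{q_{U'}}+2\eps I$. The claim follows from Lemma \ref{normal} and $Z^2\preceq\|Z\|Z$.
\end{proof}

Let $v$ be a uniformly random unit vector of $\mathcal V$, and write
\[
X_v=L(\xi_v),\qquad X'_v=L(h\xi_v),\qquad Y_v=L(\xi_v^2).
\]
Rotating a polynomial in $h$ and $\xi_v$ only changes $v$. So Lemma \ref{freeze} applies to such polynomials, with a matrix $W$ that does not depend on $v$. We also use the following case of Proposition \ref{net} in the Appendix. If $v\mapsto K_v\in\Sy^N$ is $O(1)$-Lipschitz and $P$ is a fixed orthogonal projection of rank $O(\eps^3n)$, then typically
\begin{equation}\label{small}
\|P(K_v-\E K_v)P\|\le\eps .
\end{equation}

A linear space of low-rank matrices has a large common zero block \cite{Fl}. The proof of the next lemma contains an approximate version of this fact, with an error that does not grow with the rank.

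\begin{lemma}\label{shape}
The objects in Lemma \ref{normal} can be chosen so that there is an orthogonal projection $P$ of rank $O(\eps^3n)$ with the following properties, where $Q=I-P$.
\begin{itemize}
\item[1.] $\|Q\,\E(X_v^2)\,Q\|\lesssim\eps$.
\item[2.] Typically $\|PX_vP\|\lesssim\tau$ and $\|PY_v\|\lesssim\tau$.
\item[3.] Typically $\|QX_vQ\|\lesssim\tau$.
\end{itemize}
The same holds, with the same $P$, for $X_v'$ in place of $X_v$.
\end{lemma}
\begin{proof}
{\bf Step 1. A second rescaling.} Apply Lemma \ref{freeze} to $(\xi_v-\tau)^2$, and use (\ref{sq}). We get a fixed matrix $V$ of norm $O(1)$ such that typically $Z=Y_v-2\tau X_v+V$ satisfies $Z\succeq0$ and $\rho_x\bullet Z\lesssim\xi_v(x)^2+\eps$. Now take expectations. We have $\E X_v=0$, $\|\E Y_v\|\lesssim1/n$ and $\E\xi_v(x)^2\le1/d$, and the exceptional $v$ contribute $O(1/n)$. Hence
\[
V\succeq-\eps I,\qquad \rho_x\bullet V\lesssim\eps\quad\text{for all }x\in H.
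\]
The function $(\xi_v-\tau h)^2$ gives a matrix $V'$ with the same properties, for $X'_v$ in place of $X_v$.

Let $G=3I+(V+V')/\eps$. Then $G\succeq I$, $\rho_x\bullet G\lesssim1$ and $V,V'\preceq\eps G$. So rescaling by $G$ preserves the conclusions of Lemma \ref{normal}, and hence Lemma \ref{freeze} remains valid. After rescaling, and using both $v$ and $-v$, we have typically
\begin{equation}\label{dom}
\pm2\tau X_v\preceq Y_v+\eps I,\qquad\pm2\tau X'_v\preceq Y_v+\eps I .
\end{equation}

\noindent{\bf Step 2. The projection.} Let $v_1,\dots,v_d$ be an orthonormal basis of $\mathcal V$. Every signed sum $\sum_i\pm\xi_{v_i}^2$ has norm one, so $\|\sum_i\pm Y_{v_i}\|\lesssim1$. Averaging the square of this matrix over the signs, and then over the bases, gives
\begin{equation}\label{Y}
\|\E Y_v^2\|\lesssim1/n .
\end{equation}
Put $p(v)=2\|Y_v\|_F^2/\eps^2$. By (\ref{Y}) and (\ref{ass}), $\E p\lesssim N/(n\eps^2)\le\eps^4n$. If (\ref{dom}) holds and $X_v$ or $-X_v$ has $j$ eigenvalues above $\tau$, then $Y_v$ has at least $j$ eigenvalues above $\eps$. So $X_v$ then has at most $p(v)$ eigenvalues outside $[-\tau,\tau]$, and the same is true of $X'_v$.

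Let $\Pi_v$ and $\Pi'_v$ be the spectral projections for these eigenvalues when (\ref{dom}) holds, and zero otherwise. Let $P$ be the spectral projection of $\E(\Pi_v+\Pi_v')$ for the eigenvalues above $\eps$. Then $\Rank P\le2\E p/\eps\lesssim\eps^3n$. Item 1 follows from $\E X_v^2\preceq2\eps I+O(1)\,\E\Pi_v$. Item 2 follows from (\ref{Y}) and from (\ref{small}) with $K_v=X_v$ and $K_v=Y_v^2$.

\smallskip
\noindent{\bf Step 3. The large block.} Put $\hat X_v=QX_vQ$ and $\beta=\E\|\hat X_v\|$. By Theorem \ref{conc}, typically $|\,\|\hat X_v\|-\beta|\le\tau$, so it suffices to show $\beta\lesssim\tau$. Item 1 gives $\|\E\hat X_v^2\|\lesssim\eps$.

Now let $v_1,v_2$ be independent copies of $v$. Obtain $R_i$ from $\hat X_{v_i}$ by setting the eigenvalues in $[-\tau,\tau]$ to zero. By interlacing and Markov's inequality, $\Rank R_1\lesssim\eps^4n$ with probability at least $1/3$. Given such a $v_1$, apply (\ref{small}) to $\hat X_{v_2}^2$ and the projection $P_1$ onto the range of $R_1$. Typically it gives $\|\hat X_{v_2}P_1\|\lesssim\tau$, and so
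\[
\|R_1R_2\|=\|R_2R_1\|\le\|\hat X_{v_2}R_1\|\lesssim\tau\|R_1\| .
\]
The direction of $v_1+v_2$ is uniformly distributed, and typically $\|v_1+v_2\|\ge4/3$. Since $\hat X_v$ is linear in $v$, Proposition \ref{sum} in the Appendix shows that with positive probability
\[
\tfrac43(\beta-\tau)\le\|\hat X_{v_1}+\hat X_{v_2}\|\le2\tau+\|R_1+R_2\|\le\beta+3\tau+O\big(\sqrt{\tau(\beta+\tau)}\big).
\]
This forces $\beta\lesssim\tau$. The arguments for $X_v'$ are identical.
\end{proof}

\section{Lower Bounds on the Order}\label{lower}
In this section, we prove the two lower bounds, using the objects of Lemma \ref{shape}.

\subsection{A fixed number of parameters}
The idea is that the dual must be able to compare the height $h$ of a point with a given threshold. A binary search then distinguishes nearly $1/\sqrt\eps$ heights, and each height takes up nearly $n$ dimensions. The counting resembles the dimension bound for distinguishing quantum states in \cite{Na}.

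\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $k\ge1$, $0<\eps\le(2k)^{-C}$ and $n\ge\eps^{-7}$. Then every linear eigenvalue dual for the half ball with $k$ parameters and error at most $\eps$ has order
\[
N\ge\frac{n}{\sqrt\eps\,\big(2k\log(1/\eps)\big)^C}.
\]
\end{theorem}
\begin{proof}
If $N>\eps^6n^2$, then $N>n/\eps$ and we are done. So, taking $C\ge C_0$, we may assume (\ref{ass}). Put
\[
\eta=\big(2k\log(1/\eps)\big)^{-C_1},
\]
where the absolute constant $C_1\ge1$ is chosen in Step 4. No implied constant depends on $C_1$. We take $C_0$ so large in terms of $C_1$ that $\eta\ge\eps^{1/3}$. Let $m\ge0$ be the largest integer with $2^m\le\eta^{3/2}/\tau$, and note that $m+1\le\log(1/\eps)$. Divide $[0,\eta]$ into $2^m$ equal intervals. Below, $s$ denotes a midpoint and $u$ an endpoint of these intervals, so that
\begin{equation}\label{sep}
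\tau\le2\sqrt\eta\,|s-u| .
\end{equation}
Given $s$ and the random vector $v$, we write $x=(s,\sqrt{1-s^2}\,v)\in H$.

\smallskip
\noindent{\bf Step 1. A relation between $X_v$ and $X'_v$.} Fix $s$, and put $K_v=X_v'-sX_v$ and $\Sigma=\E K_v^2$. We claim that typically
\begin{equation}\label{rel}
\|QK_v\|_x\lesssim\tau .
\end{equation}
Apply Lemma \ref{freeze} to $(\xi_v-h+s)^2$. The resulting matrices for $-v$ and $v$ differ by $4K_v$. By (\ref{sq}), typically $\|K_v\|_z^2\lesssim\xi_v(z)^2+\eps$ for all $z\in H$ of height $s$. Taking expectations for fixed $z$ gives $\|\Sigma^{1/2}\|_z\lesssim\tau$. This bound is deterministic and holds for every $z$ of height $s$, so it holds for $z=x$.

By Item 1 of Lemma \ref{shape}, $\|\Sigma^{1/2}Q\|\lesssim\tau$. Hence $\|\Sigma^{1/2}P\|_x\lesssim\tau$. By (\ref{small}), typically $PK_v^2P\preceq P\Sigma P+\eps I$, and then $\|K_vP\|_x\lesssim\tau$. Together with Item 3 of Lemma \ref{shape}, this proves (\ref{rel}).

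\smallskip
\noindent{\bf Step 2. A matrix that compares $s$ with $u$.} Let
\[
f_u=\frac{1-uh}{\sqrt{1-u^2}}-\xi_v .
\]
On $H$, this equals $\|z-x'\|^2/(2\sqrt{1-u^2})$ with $x'=(u,\sqrt{1-u^2}\,v)$. So $f_u$ is admissible, and because of the linear inequality $h\ge0$, so is $hf_u$. Since $\|x-x'\|\le2|s-u|$, we have on $H$
\[
f_u\le8(s-u)^2+4d_x,\qquad h\le s+\|z-x\|\le2\eta+\frac{d_x}{2\eta}.
\]
Using also $h\le1$ and $|s-u|\le\eta$, we get $\theta_x(f_u)\le8(s-u)^2$ and $\theta_x(hf_u)\le16\eta(s-u)^2$. By Lemma \ref{freeze} and (\ref{sep}), there are matrices $V_u,V_u'$ of norm $O(1)$, independent of $v$ and $s$, such that typically
\begin{equation}\label{cert}
V_u\succeq\pm X_v,\qquad\|V_u-X_v\|_x\lesssim|s-u|,\qquad\|V'_u-X'_v\|_x\lesssim\sqrt\eta\,|s-u| .
\end{equation}
In particular $V_0\succeq0$. Put $G=V_0+\sqrt\eta\,I$ and $\Gamma_u=V_u'-uV_u$. Then
\[
\Gamma_u-(s-u)G=(V_u'-X_v')-u(V_u-X_v)-(s-u)(V_0-X_v)-(s-u)\sqrt\eta\,I+K_v .
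\]
As $s,u\le\eta$, (\ref{sep}), (\ref{rel}) and (\ref{cert}) show that typically
\begin{equation}\label{eig}
\|Q(\Gamma_u-(s-u)G)\|_x\lesssim\sqrt\eta\,|s-u| .
\end{equation}

Put $\Lambda_u=G^{-1/2}\Gamma_uG^{-1/2}$ and $\Psi=G^{1/2}\rho_x^{1/2}$, so that $\|\Psi\|_F\lesssim1$. We say that a matrix is \emph{$\alpha$-close} to a subspace if it is within Frobenius distance $\alpha$ of a matrix whose columns lie in that subspace. Let $S_0$ be the range of $G^{-1/2}P$. Since $\|G^{-1/2}\|\le\eta^{-1/4}$, (\ref{eig}) implies that
\begin{equation}\label{close}
(\Lambda_u-(s-u)I)\Psi\ \text{ is $O(\eta^{1/4}|s-u|)$-close to }S_0 .
\end{equation}

\noindent{\bf Step 3. Binary search.} For a midpoint $s$, let $u_1,\dots,u_m$ be the successive bisection points that locate $s$ in $[0,\eta]$. Let $\Pi_j$ be the spectral projection of $\Lambda_{u_j}$ for $(0,\infty)$ if $s>u_j$, and for $(-\infty,0]$ if $s<u_j$. Put $J_s=\Pi_m\cdots\Pi_1$. The two projections at each node of the search tree are complementary. Summing from the leaves upwards therefore gives $\sum_sJ_s^TJ_s=I$. We now fix an $s$ with
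\[
\|J_s\|_F^2\le N/2^m .
\]
This choice does not depend on $v$.

On the range of $I-\Pi_j$, all eigenvalues of $\Lambda_{u_j}-(s-u_j)I$ have modulus at least $|s-u_j|$. So $I-\Pi_j=R_j(\Lambda_{u_j}-(s-u_j)I)$ for a fixed matrix $R_j$ with $\|R_j\|\le1/|s-u_j|$. By (\ref{close}), $(I-\Pi_j)\Psi$ is $O(\eta^{1/4})$-close to $R_jS_0$. Moreover, $J_s\Psi$ is $O(\eta^{1/4})$-close to the span of the left singular vectors of $J_s$ with singular value above $\eta^{1/4}$. There are at most $N/(2^m\sqrt\eta)$ of these. From the identity
\[
I=J_s+\sum_{j=1}^m\Pi_m\cdots\Pi_{j+1}(I-\Pi_j)
\]
we conclude that, with probability $1-O((m+1)/n)$, the matrix $\Psi$ is $O((m+1)\eta^{1/4})$-close to a subspace $S$ that does not depend on $v$ and satisfies
\begin{equation}\label{dim}
\dim S\le\frac N{2^m\sqrt\eta}+m\Rank P .
\end{equation}

\noindent{\bf Step 4. The subspace $S$ is large.} Put $\tilde X_v=G^{-1/2}X_vG^{-1/2}$. By (\ref{cert}), typically $\|\tilde X_v\|\le1$. By Item 3 of Lemma \ref{normal},
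\[
\tr(\Psi^T\tilde X_v\Psi)=\rho_x\bullet X_v=\sqrt{1-s^2}+O(\tau)\ge\tfrac12 .
\]
On the other hand, $v\mapsto\tilde X_v$ has mean zero and is $O(\eta^{-1/2})$-Lipschitz, so Proposition \ref{net} typically bounds its compression to $S$. We have used $O(m+1)$ typical events, so some $v$ lies in all of them. For this $v$, splitting $\Psi$ into its components in $S$ and $S^\perp$ gives
\[
1\lesssim(m+1)\eta^{1/4}+\sqrt{\frac{\dim S+\log n}{\eta n}} .
\]
Choose $C_1$ so that the first term, multiplied by the implied constant, is at most $1/2$. Then $\eta n\lesssim\dim S+\log n$. Here $m\Rank P+\log n\lesssim\eps^2n\le\eps\eta n$ is negligible, so (\ref{dim}) yields $2^m\eta^{3/2}n\lesssim N$. Since $2^m>\eta^{3/2}/(2\tau)$, we obtain $\eta^3n/\sqrt\eps\lesssim N$, which is the claim.
\end{proof}

\subsection{One parameter}
Here the idea is that the dual must supply the multiplier of the norm constraint at two different heights, and these two multipliers can vary independently.

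\begin{theorem}\label{one}
There are absolute constants $\eps_0,c_1>0$ such that every linear eigenvalue dual for the half ball with one parameter and error at most $\eps_0$ has order $N\ge c_1n^2$.
\end{theorem}
\begin{proof}
Let $k=1$ and $\eps=\eps_0=2^{-C_0}$. All implied constants are now absolute. We show that (\ref{ass}) is contradictory when $C_0$ is large. Then either $N>\eps_0^6n^2$ or $n<\eps_0^{-7}$, and in both cases $c_1=\eps_0^{14}$ works.

For orthonormal $v_0,v_1\in\mathcal V$, write $\xi_i=\xi_{v_i}$, $z_0=(0,v_0)$ and $z_1=(1,v_1)/\sqrt2$. The following six quadratics are admissible and vanish at both $z_0$ and $z_1$:
\begin{align*}
q_0&=0,&q_1&=(\xi_1-h)^2,&q_2&=(\xi_0+\sqrt2h-1)^2,\\
q_3&=(\xi_0+\sqrt2\xi_1-1)^2,&q_4&=h(\sqrt2-h-\xi_1),&q_5&=1-h^2-\xi_0^2-\xi_1^2 .
\end{align*}
Rotate the pair $(v_0,v_1)$ at random. Fix an outcome for which Lemma \ref{freeze} holds for all six quadratics, and Lemma \ref{shape} holds for $v_0$, $v_1$ and $(v_0+\sqrt2v_1)/\sqrt3$. Since $\theta_{z_i}(q_j)\le\tau$, there are $W_j\in\mathcal W$ with $\|L(q_j)+W_j\|_{z_i}\lesssim\sqrt\tau$. Define $\phi_i(Z)=\tr(\rho_{z_i}PZ)$. The Cauchy--Schwarz inequality gives
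\begin{equation}\label{phi}
\phi_i(L(q_j)+W_j)=O(\sqrt\tau).
\end{equation}

Split $q_j=q_j^{(0)}+q_j^{(1)}+q_j^{(2)}$ according to the degree in $y$. By Item 2 of Lemma \ref{shape}, $\phi_i(L(q_j^{(2)}))=O(\tau)$. For $K=L(q_j^{(1)})$, Lemma \ref{shape} and Item 3 of Lemma \ref{normal} give
\[
2\phi_i(K)=\rho_{z_i}\bullet(K+PKP-QKQ)=q_j^{(1)}(z_i)+O(\tau).
\]
Because $\dim\mathcal W\le1$, there is a unit vector $(\alpha_0,\alpha_1)$ such that $\phi=\alpha_0\phi_0+\alpha_1\phi_1$ takes a constant value $\phi^*$ on $\mathcal W$. For quadratics $f$ in $h$ alone, define the affine function
\[
\Phi(f)=\alpha_0f(z_0)+\alpha_1f(z_1)-\phi(L(f))-\phi^* .
\]
Then (\ref{phi}) implies
\[
\Phi(q_j^{(0)})=\sum_{i=0}^1\alpha_i\Big(q_j^{(0)}(z_i)+\tfrac12q_j^{(1)}(z_i)\Big)+O(\sqrt\tau).
\]
The sum equals $0$ for $j\le3$, equals $\alpha_1/4$ for $j=4$, and equals $\alpha_0+\alpha_1/2$ for $j=5$. For $j\le3$, the polynomials $q_j^{(0)}$ are $0$, $h^2$, $(\sqrt2h-1)^2$ and $1$, which form an affine basis of the quadratics in $h$. Hence $\Phi(q_j^{(0)})=O(\sqrt\tau)$ also for $j=4,5$. It follows that $\alpha_0,\alpha_1=O(\sqrt\tau)$, which is impossible for a unit vector when $C_0$ is large.
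\end{proof}

Theorems \ref{upper}, \ref{main} and \ref{one} combine as follows.

\begin{corollary}
Let $N_k(n,\eps)$ be the least order of a linear eigenvalue dual for the half ball with $k$ parameters and error at most $\eps$.
\begin{itemize}
\item[1.] $N_1(n,\eps)\ge c_1n^2$ for all $\eps\le\eps_0$.
\item[2.] For each fixed $k\ge2$, $N_k(n,\eps)=n\,\eps^{-1/2+o(1)}$ as $\eps\to0$, uniformly in $n\ge\eps^{-7}$.
\end{itemize}
\end{corollary}

\section{Conclusions}
The gap of the dual (\ref{st}) can be made arbitrarily small without adding a parameter: for normalized data, $r$ copies of $A$ give error at most $27/r^2$. On the half ball in high dimension, no linear eigenvalue dual with a fixed number of parameters has a better exponent, and one parameter does not suffice at order linear in $n$. These lower bounds concern the formulations of Definition \ref{def}. They do not restrict algorithms such as that of \cite{STW}.

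We have not determined whether the logarithmic factor in Theorem \ref{main} is necessary, what happens when $n<\eps^{-7}$, or whether the order $n^2$ in Theorem \ref{one} is attained. Some restriction on $k$ is unavoidable, since Theorem \ref{sz} yields an exact dual of linear order with $n+2$ parameters.

\section*{Appendix}
The following two facts are known, and we include their short proofs.

\begin{proposition}\label{net}
Let $v$ be uniform on the unit sphere of $\R^d$, where $d\ge\max\{3,n/2\}$ and $n\ge2$. Let $v\mapsto K_v\in\Sy^N$ be $\beta$-Lipschitz in the spectral norm, and let $P$ be a fixed orthogonal projection. Then, for an absolute constant $C$ and with probability at least $1-1/n$,
\[
\|P(K_v-\E K_v)P\|\le C\beta\sqrt{\frac{\Rank P+\log n}n}.
\]
\end{proposition}
\begin{proof}
The unit sphere of the range of $P$ has a $\frac14$-net with at most $9^{\Rank P}$ points. The left side is at most twice the maximum of $|z^T(K_v-\E K_v)z|$ over the points $z$ of this net. Apply Theorem \ref{conc} to each function $v\mapsto z^TK_vz$, and take a union bound.
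\end{proof}

\begin{proposition}[cf.\ \cite{Ki}]\label{sum}
For $R_1,R_2\in\Sy^N$,
\[
\|R_1+R_2\|\le\max\{\|R_1\|,\|R_2\|\}+\|R_1R_2\|^{1/2}.
\]
\end{proposition}
\begin{proof}
Write $|R_i|=(R_i^2)^{1/2}$, and let $B=\big[\,|R_1|^{1/2}\ \ |R_2|^{1/2}\big]$. Then $\pm(R_1+R_2)\preceq BB^T$, so the left side is at most $\|B^TB\|$. The diagonal blocks of $B^TB$ are $|R_1|$ and $|R_2|$. The squared norm of its off-diagonal block $|R_1|^{1/2}|R_2|^{1/2}$ is the spectral radius of $|R_1||R_2|$, which is at most $\|\,|R_1||R_2|\,\|=\|R_1R_2\|$.
\end{proof}

\end{document}
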